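\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ox}{\mathcal{O}_*}
\newcommand{\law}{\xrightarrow{\ \mathcal{L}\ }}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Explicit and rate-optimal parameter estimation for a hidden linear birth and death process with immigration in all regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear birth and death process with immigration of which only the numbers of deaths in successive periods are recorded.
We first express its three parameters in closed form from the distribution of three consecutive records.
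Second, we derive limit distributions for the resulting plug-in estimators, with no stability assumption.
The estimators of the birth and death rates are asymptotically normal at rate $\sqrt n$, whether the process is subcritical, critical or supercritical.
The estimator of the immigration rate is consistent in the first two regimes, and no estimator is consistent in the third.
Finally, local minimax lower bounds show that all our convergence rates are optimal.
\end{abstract}

\section{Introduction}

The surveillance of a notifiable disease typically yields one figure per day or per week, the number of patients who were diagnosed and isolated. The number of infectious people remains unknown. Motivated by typhoid fever in Mayotte, Bouzalmat, de Saporta and Manou-Abi \cite{BSM1} describe this situation by a linear birth and death process with immigration (LBDI). Births are contaminations between persons, immigration is contamination by the environment, and deaths are isolations. The problem is to recover the birth, death and immigration rates $(\lambda,\mu,\nu)$ from the periodic counts of deaths.

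Their main result \cite[Theorem 2 and Corollary 3]{BSM1} expresses $(\lambda,\mu,\nu)$ through three transition probabilities of the hidden process. It shows, for $\lambda<\mu$, that consistent and asymptotically normal estimators of these probabilities would give such estimators of the rates. This leaves two questions open.

First, the three probabilities are not observable. They are estimated in \cite{BSM1} by a Baum--Welch algorithm on a truncated state space, whose output is not proved to be consistent. The extension \cite{BSM2} to a model with incubation is conditional in the same way. Moment methods are available for related models. In \cite{BMW}, the authors prove asymptotic normality for an ergodic two-type branching process of which only the total size is seen. In \cite{WP}, the offspring mean of a subsampled branching process is recovered from regressions at several lags. In \cite{CW}, the deaths of a stationary LBDI process are shown to form a Cox process driven by a square-root diffusion, and conditional moments of the integrals of such a diffusion are used for estimation in \cite{BZ}.

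Second, the condition $\lambda<\mu$ says that the disease is under control, which one would like to learn from the data. A theory covering all regimes exists when the population itself is observed. In \cite{WW89,WW90,Win}, Wei and Winnicki develop it for weighted least squares estimators of a Galton--Watson process with immigration, and show that the immigration mean cannot be estimated in the supercritical case. The critical recurrent case is studied in \cite{Hop} for continuously observed birth and death processes, and recently by Lu \cite{Lu1,Lu2} in discrete time. In particular, the rate $\ln n$ and a non-Gaussian limit at the boundary between recurrence and transience are obtained in \cite{Lu2}. These estimators all require the population sizes.

We answer both questions. We replace the inversion formula of \cite{BSM1} by one that involves only observable quantities and holds for all positive $(\lambda,\mu,\nu)$. The plug-in estimator needs no iteration, truncation, starting value or knowledge of the regime. We determine its asymptotic behavior in every regime and prove that its rates cannot be improved. The form of our weights is borrowed from \cite{WW90}, and the critical limit laws for $\lambda-\mu$ and $\nu$ are of the types met in \cite{WW89,WW90,Hop,Lu2}. To our knowledge, it is new that they can be reached from the counts of deaths alone. So are the separate estimation of $\lambda$ and $\mu$ from these counts when $\lambda\geq\mu$, and the corresponding lower bound.

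Section \ref{sec:model} introduces the model and two conditional moment identities. The estimators and the main results are stated in Section \ref{sec:estim} and proved in Section \ref{sec:proof}. Section \ref{sec:ccl} lists some remaining questions.

\section{Model and observation framework}
\label{sec:model}

This section sets the notation, gives the properties of the counts on which everything rests, and explains how they are used.

\subsection{Linear birth and death process with immigration}

Let $\theta=(\lambda,\mu,\nu)\in(0,\infty)^3$. The number $X_t$ of infected individuals jumps from $j$ to $j+1$ at rate $\lambda j+\nu$ and from $j$ to $j-1$ at rate $\mu j$. We write $(\F_t)$ for its filtration and $\PP_i$, or $\PP^\theta_i$, for its law when $X_0=i$. The observation period is taken as the time unit. For a period $\Delta t$, all estimated rates are simply divided by $\Delta t$. Set
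\begin{align*}
a=\lambda-\mu,\quad m=e^a,\quad c=\lambda\mu,\quad r=\frac\nu\lambda,\quad h(t)=\int_0^te^{as}ds,\quad h=h(1),\quad \beta=\mu\nu h.
\end{align*}
The map $\theta\mapsto\eta=(m,\beta,c)$ is a diffeomorphism of $(0,\infty)^3$. Its inverse $\theta=g(\eta)$ is given by $a=\ln m$ and
\begin{align}\label{eq:g}
\lambda=\frac{\sqrt{a^2+4c}+a}{2},\qquad \mu=\frac{\sqrt{a^2+4c}-a}{2},\qquad \nu=\frac{\beta}{\mu h}.
\end{align}
We use the same formulas to define $g$ when $\beta\leq0$.

The following facts are classical. Under $\PP_i$, the population is the union of $i$ independent and identically distributed families and of an independent copy of the process started from $0$. The number of jumps in a bounded interval has moments of all orders, and $\E_i[X_t]=ie^{at}+\nu h(t)$. Moreover, see e.g.\ \cite[Section 4.2]{BSM1},
\begin{align}\label{eq:NB}
\PP_0(X_t=j)=\binom{r+j-1}{j}q(t)^r(1-q(t))^j,\qquad q(t)=\frac1{1+\lambda h(t)}.
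\end{align}
In the \emph{subcritical} regime $\lambda<\mu$, the process is positive recurrent and its invariant distribution $\pi$ is negative binomial. In the \emph{critical} regime $\lambda=\mu$, it is null recurrent if $r\leq1$ and transient if $r>1$. In the \emph{supercritical} regime $\lambda>\mu$, it grows exponentially.

\subsection{Cumulated new isolated counts}

For $k\geq1$, let $Y_k$ be the number of downward jumps of $X$ in $(k-1,k]$. The data are $Y_1,\ldots,Y_{n+2}$. No value of $X$ is observed, not even $X_0$.

Let $\varphi(s)=h-h(1-s)$ on $[0,1]$, $\varphi(s)=h(2-s)$ on $[1,2]$, and $\varphi=0$ elsewhere. Define
\begin{gather*}
A=\frac2h\int_0^2\varphi(s)^2e^{as}ds,\qquad A_1=\frac2h\int_1^2\varphi(s)\varphi(s-1)e^{as}ds,\\
B=\frac2h\int_0^2\varphi(s)^2h(s)ds-\frac Ah\int_0^1h(s)ds.
\end{gather*}
These are smooth functions of $m$ alone, and $A>0$. Their closed forms are listed in Appendix \ref{app}. Finally, set
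\begin{align*}
\gamma_0=m+m^2+cA,\qquad\gamma_1=cA_1-m^2,\qquad \varepsilon_k=Y_{k+2}-mY_{k+1}-\beta.
\end{align*}

\begin{lemma}\label{lem:mom}
For all $\theta$ and $k\geq0$, one has $\E[AY_{k+1}+B\beta\mid\F_k]>0$ and
\begin{align}
\E[\varepsilon_k\mid\F_k]&=0,\label{eq:m1}\\
\E[\varepsilon_k^2\mid\F_k]&=\E\big[Y_{k+2}+m^2Y_{k+1}+c(AY_{k+1}+B\beta)\mid\F_k\big].\label{eq:m2}
\end{align}
In addition, $\E[\varepsilon_k^2\mid\F_k]$ and $\E[\varepsilon_k\varepsilon_{k+1}\mid\F_k]$ are affine functions of $X_k$, with respective slopes $\mu h\gamma_0$ and $\mu h\gamma_1$.
\end{lemma}

This is proved in Section \ref{pf:lem}.

\subsection{Estimation strategy}

Equation (\ref{eq:m1}) is a linear regression of $Y_{k+2}$ on $Y_{k+1}$ whose error is correlated with the regressor, but not with earlier counts. We therefore use the instruments $1$ and
\begin{align*}
w_k=\frac1{1+Y_k}
\end{align*}
to find $m$ and $\beta$. Equation (\ref{eq:m2}) is then linear in $c$. The weight $w_k$ is an observable substitute for $1/(1+X_k)$. It keeps the moments of $w_k\varepsilon_k^2$ bounded however large the hidden population becomes, which is why one formula can serve in all regimes.

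\section{Parameters estimation}
\label{sec:estim}

We state in turn the inversion formula, the asymptotic behavior of the estimators and the lower bounds.

\subsection{Analytical expression of the parameters}

\begin{theorem}\label{th:inv}
Let $\theta\in(0,\infty)^3$. Assume that $X_0=0$, or that $\lambda<\mu$ and $X_0$ has law $\pi$. Then $\theta=g(m,\beta,c)$, where
\begin{align}\label{eq:inv}
m=\frac{\Cov(w_1,Y_3)}{\Cov(w_1,Y_2)},\qquad \beta=\E[Y_3-mY_2],\qquad
c=\frac{\E\big[w_1\big((Y_3-mY_2-\beta)^2-Y_3-m^2Y_2\big)\big]}{\E\big[w_1\big(A(m)Y_2+B(m)\beta\big)\big]},
\end{align}
and both denominators are nonzero.
\end{theorem}

The proof is in Section \ref{pf:inv}. Let $\hat\eta_n=(\hat m_n,\hat\beta_n,\hat c_n)$ be obtained by applying the three formulas (\ref{eq:inv}) successively to the empirical distribution of the triples $(Y_k,Y_{k+1},Y_{k+2})$, $1\leq k\leq n$. Our estimators are
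\begin{align*}
\hat\theta_n=(\hat\lambda_n,\hat\mu_n,\hat\nu_n)=g(\hat\eta_n),\qquad \hat a_n=\hat\lambda_n-\hat\mu_n=\ln\hat m_n.
\end{align*}
They are given arbitrary values if a denominator vanishes or if $\hat m_n$ or $\hat c_n$ is not positive. Otherwise, $\hat\eta_n$ solves $\sum_{k=1}^n\Psi(Y_k,Y_{k+1},Y_{k+2};\hat\eta_n)=0$, where
\begin{align*}
\Psi(y_1,y_2,y_3;\eta)=\Big(\varepsilon,\ \frac{\varepsilon}{1+y_1},\ \frac{\varepsilon^2-y_3-m^2y_2-c(Ay_2+B\beta)}{1+y_1}\Big)^T,\qquad \varepsilon=y_3-my_2-\beta.
\end{align*}
At the true parameter, the $k$-th term of this sum is denoted by $\Psi_k=(\varepsilon_k,w_k\varepsilon_k,\zeta_k)^T$.

\subsection{Asymptotic behavior of the estimators}

The convergence rates are collected in Table \ref{tab}, which also defines the sequences $b_n$ and $d_n$. Below, $G$ is a standard normal variable and $W$ a standard Brownian motion.

\begin{table}[ht]
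\caption{Optimal rates of estimation from $n+2$ counts}
\label{tab}
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
regime & rate for $\lambda$ and $\mu$ & rate $b_n$ for $\lambda-\mu$ & rate $d_n$ for $\nu$\\
\midrule
$\lambda<\mu$ & $\sqrt n$ & $\sqrt n$ & $\sqrt n$\\
$\lambda=\mu$, $r<1$ & $\sqrt n$ & $n$ & $n^{(1-r)/2}$\\
$\lambda=\mu$, $r=1$ & $\sqrt n$ & $n$ & $\ln n$\\
$\lambda=\mu$, $r>1$ & $\sqrt n$ & $n$ & $\sqrt{\ln n}$\\
$\lambda>\mu$ & $\sqrt n$ & $m^{n/2}$ & $1$ (no consistent estimator)\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\begin{theorem}\label{th:main}
Let $\theta\in(0,\infty)^3$ and let $X_0$ have any distribution. The formulas defining $\hat\theta_n$ apply with probability tending to one, and the following holds as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\lambda<\mu$, then $\hat\theta_n\to\theta$ almost surely and $\sqrt n(\hat\theta_n-\theta)\law\mathcal N_3(0,\Sigma)$. The matrix $\Sigma=Dg\,J^{-1}\Gamma J^{-T}Dg^T$ is positive definite, where $Dg$ is the Jacobian matrix of $g$ at $\eta$ and
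\begin{align*}
J=\E_\pi[\partial_\eta\Psi(Y_1,Y_2,Y_3;\eta)],\qquad \Gamma=\E_\pi[\Psi_1\Psi_1^T+\Psi_1\Psi_2^T+\Psi_2\Psi_1^T].
\end{align*}
\item[(ii)] If $\lambda\geq\mu$, then
\begin{align*}
\sqrt n\,(\hat\lambda_n-\lambda,\ \hat\mu_n-\mu)\law(\sigma G,\sigma G),\qquad \sigma^2=\frac{2\gamma_0^2+4\gamma_1^2/m}{A^2(\lambda+\mu)^2}.
\end{align*}
\item[(iii)] If $\lambda=\mu$, then $n\hat a_n\law(Z_1-\nu)/\int_0^1Z_tdt$, where $dZ_t=\nu\,dt+\sqrt{2\lambda Z_t}\,dW_t$ and $Z_0=0$. Moreover,
\begin{align}\label{eq:nu}
d_n(\hat\nu_n-\nu)\law
\begin{cases}
\sqrt{2\lambda(\nu-\lambda)}\;G&\text{if }r>1,\\
2\lambda W_\tau/\tau&\text{if }r=1,\\
s_\theta\,\mathcal S^{(1-r)/2}\,G&\text{if }r<1.
\end{cases}
\end{align}
Here $\tau=\inf\{t:W_t-\min_{s\leq t}W_s=1\}$, the variable $\mathcal S$ is positive stable with Laplace transform $\exp(-u^{1-r})$ and independent of $G$, and $s_\theta>0$ depends only on $\theta$.
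\item[(iv)] If $\lambda>\mu$, set $S_n=\sum_{k=1}^nY_{k+1}$. Then $S_n/m^n$ converges in probability to a positive random variable, and
\begin{align*}
\sqrt{S_n}\,(\hat a_n-a)\law\mathcal N\Big(0,\frac{\gamma_0+2\gamma_1/m}{m^2}\Big).
\end{align*}
\end{enumerate}
\end{theorem}

The proof occupies Section \ref{pf:main}. At criticality, the variance in (ii) is $\sigma^2=9(\lambda^4+2\lambda^2+3)/(16\lambda^2)$. The transition probabilities of $X$ are smooth in $\theta$, so (i) also supplies the consistent and asymptotically normal estimators of these probabilities that \cite[Corollary 3]{BSM1} takes as a hypothesis.

Confidence intervals for $\lambda$ and $\mu$ can be built without knowing the regime. Let $\hat\Psi_k=\Psi(Y_k,Y_{k+1},Y_{k+2};\hat\eta_n)$ and
\begin{gather*}
\hat J=\sum_{k=1}^n\partial_\eta\Psi(Y_k,Y_{k+1},Y_{k+2};\hat\eta_n),\qquad
\hat\Gamma=\sum_{1\leq k,l\leq n,\ |k-l|\leq1}\hat\Psi_k\hat\Psi_l^T,\\
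\hat\Sigma=Dg(\hat\eta_n)\,\hat J^{-1}\hat\Gamma\hat J^{-T}Dg(\hat\eta_n)^T.
\end{gather*}

\begin{cor}\label{cor}
For every $\theta\in(0,\infty)^3$ and every initial distribution, both $(\hat\lambda_n-\lambda)/\hat\Sigma_{11}^{1/2}$ and $(\hat\mu_n-\mu)/\hat\Sigma_{22}^{1/2}$ converge in law to $\mathcal N(0,1)$.
\end{cor}

See Section \ref{pf:cor} for the proof.

\subsection{Optimality of the rates}

\begin{theorem}\label{th:low}
Fix $\theta\in(0,\infty)^3$ and $i\in\N$. Let the function $\phi$ of the parameter and the sequence $\rho_n$ form one of the pairs
\begin{align*}
(\lambda,\sqrt n),\qquad(\mu,\sqrt n),\qquad(\lambda-\mu,b_n),\qquad(\nu,d_n).
\end{align*}
There exist $\epsilon>0$ and parameters $\theta_n=\theta+O(1/\rho_n)$ such that every sequence of estimators $\hat\phi_n=\hat\phi_n(Y_1,\ldots,Y_{n+2})$ satisfies
\begin{align*}
\liminf_{n\to\infty}\ \max_{\theta'\in\{\theta,\theta_n\}}\PP_i^{\theta'}\big(\rho_n|\hat\phi_n-\phi(\theta')|\geq\epsilon\big)>0.
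\end{align*}
For $\phi=\nu$ and $\lambda>\mu$, one can take $\theta_n=(\lambda,\mu,\nu+1)$. Hence, for given $\lambda$ and $\mu$, the immigration rate can be consistently estimated if and only if $\lambda\leq\mu$.
\end{theorem}

The proof is in Section \ref{pf:low}. The bounds for $\lambda-\mu$ and $\nu$ hold even if the whole path of $X$ is observed, so hiding the population costs nothing in rate for these two quantities. The situation is different for $\lambda$ and $\mu$. From a complete path they are estimated at the square root of the number of events, see e.g.\ \cite{Kei}, which is much faster than $\sqrt n$ for a growing population. Their lower bound therefore has to exploit the observation scheme.

\section{Proofs}
\label{sec:proof}

Throughout, $C$ is a finite constant that may depend on $\theta$ and change from line to line. It may also depend on the initial state when that state is fixed.

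\subsection{Proof of Lemma \ref{lem:mom}}
\label{pf:lem}

\begin{proof}
By the Markov property, we may take $k=0$ and work under $\PP_i$. Let $f=-m\mathbf 1_{(0,1]}+\mathbf 1_{(1,2]}$. The function $\varphi$ is continuous, has integral $h$, and satisfies $\varphi'=-f-a\varphi$ outside $\{0,1,2\}$. For real $t_0,t_1$, set
\begin{align*}
F=t_0f+t_1f(\cdot-1),\qquad\Phi=t_0\varphi+t_1\varphi(\cdot-1).
\end{align*}
Then $\Phi'=-F-a\Phi$ and $\Phi(0)=\Phi(3)=0$. All integrals below are over $[0,3]$.

Let $N^+$ and $N^-$ count the upward and downward jumps of $X$. Their compensated versions $\bar N^+$ and $\bar N^-$ are orthogonal martingales. Integration by parts in $\Phi(s)X_s$ gives
\begin{align*}
\int FX\,ds=\nu\int\Phi\,ds+\int\Phi\,d(\bar N^+-\bar N^-).
\end{align*}
It follows that
\begin{align*}
t_0\varepsilon_0+t_1\varepsilon_1=\int F\,dN^--\mu\nu\int\Phi\,ds=\mu\int\Phi\,d\bar N^++\int(F-\mu\Phi)\,d\bar N^-,
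\end{align*}
which proves (\ref{eq:m1}). With $\bar x(s)=\E_i[X_s]$, the variance of this variable is
\begin{align*}
\int F^2\mu\bar x\,ds+\mu^2\int\Big(\Phi^2\big((\lambda+\mu)\bar x+\nu\big)-2F\Phi\bar x\Big)ds.
\end{align*}
Now $-2F\Phi=(\Phi^2)'+2a\Phi^2$ and $\bar x'=a\bar x+\nu$, so that $-2\int F\Phi\bar x\,ds=\int\Phi^2(a\bar x-\nu)ds$. Therefore
\begin{align}\label{eq:var}
\E_i[(t_0\varepsilon_0+t_1\varepsilon_1)^2]=\int(F^2+2c\,\Phi^2)\,\mu\bar x\,ds,\qquad\bar x(s)=ie^{as}+\nu h(s).
\end{align}
One has $\int f^2\mu\bar x\,ds=\E_i[m^2Y_1+Y_2]$ and
\begin{align}\label{eq:EY}
\E_i[Y_1]=\mu hi+\mu\nu\int_0^1h(s)ds.
\end{align}
The definitions of $A$ and $B$ thus give $A\E_i[Y_1]+B\beta=2\int\varphi^2\mu\bar x\,ds>0$, and (\ref{eq:m2}) is the case $(t_0,t_1)=(1,0)$ of (\ref{eq:var}). The two slopes are the coefficients of $it_0^2$ and $2it_0t_1$ in (\ref{eq:var}).
\end{proof}

\subsection{Proof of Theorem \ref{th:inv}}
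\label{pf:inv}

\begin{proof}
Since $w_1$ is positive and $\F_1$-measurable, Lemma \ref{lem:mom} gives $\E[\Psi_1]=0$ and shows that the denominator of $c$ is positive. Solving $\E[\Psi_1]=0$ yields (\ref{eq:inv}), provided that $\Cov(w_1,Y_2)\neq0$.

Immigrants arrive according to a Poisson process and found independent families. Hence, under $\PP_0$,
\begin{align*}
\E[z^{X_1}s^{Y_1}]=\exp\sum_{j,y}\Pi(j,y)(z^js^y-1)
\end{align*}
for a finite measure $\Pi$ on $\N^2$ with $\Pi(1,1)>0$. The same is true under $\PP_\pi$, because a negative binomial law is compound Poisson. Differentiating at $z=1$ gives, for $0<s<1$,
\begin{align*}
\Cov(X_1,s^{Y_1})=\E[s^{Y_1}]\sum_{j,y}\Pi(j,y)\,j\,(s^y-1)<0.
\end{align*}
As $w_1=\int_0^1s^{Y_1}ds$, Equation (\ref{eq:EY}) gives $\Cov(w_1,Y_2)=\mu h\Cov(w_1,X_1)<0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\label{pf:main}

By conditioning on $X_0$, it is enough to work under $\PP_i$ for a fixed $i$. We begin with three lemmas.

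Set $x_t=1+X_t$. For a function $\xi$ of the path, write $\xi=\Ox(x^\alpha)$ if
\begin{align*}
\sup_{j\in\N}\ (1+j)^{-\alpha}\|\xi\|_{L^p(\PP_j)}<\infty\quad\text{for every }1\leq p<\infty.
\end{align*}
Such bounds are preserved by conditional expectation, and exponents add under products by H\"older's inequality. By the Markov property, $\xi$ shifted by $k$ time units has $p$-th absolute moment at most $C_p\E[x_k^{p\alpha}]$.

\begin{lemma}\label{lem:bounds}
(a) Uniformly in $t\in[0,4]$ and $k\in\{1,\ldots,4\}$,
\begin{align*}
X_t&=e^{at}x_0+\Ox(x^{1/2}),&Y_k&=\mu hm^{k-1}x_0+\Ox(x^{1/2}),\\
\frac1{x_t}&=\frac1{e^{at}x_0}+\Ox(x^{-3/2}),&w_k&=\frac1{\mu hm^{k-1}x_0}+\Ox(x^{-3/2}).
\end{align*}
In particular, $\varepsilon_0$, $\varepsilon_1$ and $\varepsilon_2$ are $\Ox(x^{1/2})$.

(b) For $t\geq0$ and $y\geq1$, one has $\PP_i(x_t\leq y)\leq C(yq(t))^r$. For each $\alpha>0$,
\begin{align*}
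\E_i[x_t^{-\alpha}]\leq C_\alpha\,q(t)^{\min(\alpha,r)}\big(1+\mathbf 1_{\{\alpha=r\}}|\ln q(t)|\big).
\end{align*}
\end{lemma}

\begin{proof}
(a) Under $\PP_j$, each of $X_t$ and $Y_k$ is a sum of $j$ i.i.d.\ variables, with mean $e^{at}$ or $\mu hm^{k-1}$, and of an immigration term. All have bounded moments, so Rosenthal's inequality gives the first line. Counting only the initial individuals shows that $X_t$ and $Y_k$ dominate a binomial variable with parameters $j$ and some $p_0>0$. This variable is below $jp_0/2$ with probability at most $e^{-jp_0/8}$. Hence $1/x_t$ and $w_k$ are $\Ox(x^{-1})$, and the second line follows from the identity $1/u-1/v=(v-u)/(uv)$.

(b) The variable $X_t$ is stochastically larger under $\PP_i$ than under $\PP_0$. The binomial coefficient in (\ref{eq:NB}) is at most $C(1+j)^{r-1}$, which gives the first bound. For the second, write $\E_i[x_t^{-\alpha}]=\alpha\int_1^\infty y^{-\alpha-1}\PP_i(x_t\leq y)dy$ and split the integral at $1/q(t)$.
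\end{proof}

Recall that $q(t)=1/(1+\lambda t)$ if $\lambda=\mu$, and that $q(t)$ is of order $m^{-t}$ if $\lambda>\mu$. The formula for $\E_i[X_t]$ and Lemma \ref{lem:bounds}(b) give, in all regimes and for $n\geq2$,
\begin{align}\label{eq:rates}
\sum_{k\leq n+2}\E_i[x_k]+\int_0^{n+2}\E_i[x_t]dt\leq Cb_n^2,\qquad
\sum_{k\leq n+2}\E_i[x_k^{-1}]+\int_0^{n+2}\E_i[x_t^{-1}]dt\leq Cd_n^2.
\end{align}

Next, let $\xi_k=\xi(Y_k,Y_{k+1},Y_{k+2})$, where $\xi$ has polynomial growth and $\E[\xi_k\mid\F_k]=0$. We use Gordin's martingale decomposition
\begin{align}\label{eq:gordin}
R_k=\E[\xi_k\mid\F_{k+1}],\qquad D_k=\xi_k-R_k+R_{k+1},\qquad\sum_{k=1}^n\xi_k=\sum_{k=1}^nD_k+R_1-R_{n+1}.
\end{align}
Here $D_k$ is $\F_{k+2}$-measurable and $\E[D_k\mid\F_{k+1}]=0$. The sequence $V_k=(Y_k,Y_{k+1},X_{k+1})$ is a Markov chain, $R_k$ is a fixed function of $V_k$, and $D_k$ is a fixed function of $(V_k,V_{k+1})$.

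\begin{lemma}\label{lem:clt}
Let $\psi(j)=\E_j[\xi_1^2+2\xi_1\xi_2]$. Assume that $\sup_k\E_i[\xi_k^4]<\infty$ and that $n^{-1}\sum_{k=1}^n\psi(X_{k-1})$ converges in probability to a constant $s^2$. Then $n^{-1/2}\sum_{k=1}^n\xi_k\law\mathcal N(0,s^2)$, and $n^{-1}\sum_{k=1}^n(\xi_k^2+2\xi_k\xi_{k+1})\to s^2$ in probability.
\end{lemma}

\begin{proof}
Since $\E[D_k^2\mid\F_{k+1}]=\E[(\xi_k+R_{k+1})^2\mid\F_{k+1}]-R_k^2$, the two variables
\begin{align*}
D_k^2+R_k^2-R_{k+1}^2-\psi(X_{k-1})\qquad\text{and}\qquad\xi_k^2+2\xi_k\xi_{k+1}-\psi(X_{k-1})
\end{align*}
are centered given $\F_{k-1}$. They are $\F_{k+3}$-measurable and bounded in $L^2$. In each sequence, terms at distance at least $4$ are thus orthogonal, and the averages tend to $0$ in $L^2$. This proves the second claim and, by telescoping, that $n^{-1}\sum_{k\leq n}D_k^2\to s^2$ in probability. In addition, $\E_i[\max_{k\leq n}D_k^2]/n\leq Cn^{-1/2}$. These two properties imply $n^{-1/2}\sum_{k\leq n}D_k\law\mathcal N(0,s^2)$ by the martingale central limit theorem \cite[Theorem 3.2]{HH}. We conclude with (\ref{eq:gordin}).
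\end{proof}

The last lemma concerns the sums
\begin{align*}
S_n=\sum_{k=1}^nY_{k+1},\qquad U_n=\sum_{k=1}^n\varepsilon_k,\qquad H_n=\sum_{k=1}^nw_k,\qquad M_n=\sum_{k=1}^nw_k\varepsilon_k.
\end{align*}

\begin{lemma}\label{lem:sums}
Assume $\lambda\geq\mu$. Then $\E_i[U_n^2]\leq Cb_n^2$ and $\E_i[M_n^2]\leq Cd_n^2$, and each of $S_n/b_n^2$ and $H_n/d_n^2$ converges in law to a variable with values in $(0,\infty)$.

If $\lambda>\mu$, then $S_n/b_n^2$ converges in probability and $U_n/\sqrt{S_n}\law\mathcal N(0,\gamma_0+2\gamma_1/m)$.

If $\lambda=\mu$, then $nU_n/S_n\law(Z_1-\nu)/\int_0^1Z_tdt$, and $d_nM_n/(\lambda H_n)$ converges in law to the right-hand side of (\ref{eq:nu}).
\end{lemma}

\begin{proof}
In $U_n$ and in $M_n$, terms at distance at least $2$ are orthogonal by (\ref{eq:m1}). The $L^2$ bounds then follow from Lemma \ref{lem:bounds}(a) and (\ref{eq:rates}). In the same way, (\ref{eq:EY}) gives
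\begin{align}\label{eq:S}
S_n=\mu h\sum_{k=1}^nX_k+O_P(b_n).
\end{align}

\textit{Step 1. The supercritical regime.}
The sequence $m^{-k}X_k$ is a nonnegative submartingale bounded in $L^1$, so it has an almost sure limit $X^*$. Lemma \ref{lem:bounds}(b) gives $\PP_i(X^*<\epsilon)\leq C\epsilon^r$, so $X^*>0$. By (\ref{eq:S}), $S_n/m^n\to\mu hmX^*/(m-1)$ in probability. The sequence $H_n$ is positive, increasing and bounded in $L^1$ by (\ref{eq:rates}), so it has a limit in $(0,\infty)$.

Fix $l\geq1$. Given $\F_{n-l}$, the sum $\sum_{k=n-l}^n\varepsilon_k$ consists of $X_{n-l}$ i.i.d.\ family contributions and of a remaining term whose law does not depend on $n$. By Lemma \ref{lem:mom}, each contribution is centered, with variance
\begin{align*}
v_l=\mu h\Big(\gamma_0\sum_{k=0}^lm^k+2\gamma_1\sum_{k=0}^{l-1}m^k\Big).
\end{align*}
Moreover $X_{n-l}\to\infty$ and $S_n/X_{n-l}\to\mu hm^{l+1}/(m-1)$ in probability. Hence $S_n^{-1/2}\sum_{k=n-l}^n\varepsilon_k$ is asymptotically centered normal, with variance $v_l(m-1)/(\mu hm^{l+1})$. This variance tends to $\gamma_0+2\gamma_1/m$ as $l\to\infty$. The omitted part satisfies $m^{-n}\E_i[U_{n-l-1}^2]\leq Cm^{-l}$, so letting $l\to\infty$ gives the limit of $U_n/\sqrt{S_n}$.

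\textit{Step 2. The sums $S_n$ and $U_n$ in the critical regime.}
From now on $\lambda=\mu$, so that $m=h=1$ and $\beta=\lambda\nu$. The chain $(X_k)$ is a critical Galton--Watson process with offspring variance $2\lambda$, and with immigration of mean $\nu$ and finite variance. By \cite[Theorem 2.1]{WW89}, $(X_{\lfloor nt\rfloor}/n)_{t\geq0}$ converges in law to $Z$ in the Skorokhod space. Since
\begin{align*}
U_n=Y_{n+2}-Y_2-n\lambda\nu=\lambda(X_n-n\nu)+O_P(\sqrt n),
\end{align*}
Equation (\ref{eq:S}) yields $(U_n/n,S_n/n^2)\law\lambda(Z_1-\nu,\int_0^1Z_tdt)$. The integral is positive because $\nu>0$.

\textit{Step 3. Reduction of $H_n$ and $M_n$ to the hidden process when $r\geq1$.}
Let $L(j)=\sum_{l=1}^j1/l$. Dynkin's formula reads
\begin{align}\label{eq:dynkin}
L(X_t)=L(X_0)+\M_t+(\nu-\lambda)I_t+\ell_t,\qquad I_t=\int_0^t\frac{ds}{x_s},\qquad\ell_t=\lambda\int_0^t\mathbf 1_{\{X_s=0\}}ds,
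\end{align}
where $\M$ is a martingale with jumps bounded by $1$ and
\begin{align*}
\langle\M\rangle_t=\int_0^t\Big(\frac{\lambda X_s+\nu}{x_s^2}+\frac{\lambda}{X_s}\mathbf 1_{\{X_s\geq1\}}\Big)ds.
\end{align*}
Set $\kappa_n=1$ if $r>1$ and $\kappa_n=\ln n$ if $r=1$. Lemma \ref{lem:bounds}(b) gives $\sum_{k\leq n}\E_i[x_k^{-3/2}]\leq C\kappa_n$. By Lemma \ref{lem:bounds}(a), the variables $\ell_1$, $\langle\M\rangle_1-2\lambda I_1$ and $\lambda w_1-I_1$ are $\Ox(x^{-3/2})$. Summing their shifts, we get
\begin{align}\label{eq:cmp1}
\ell_n=O_P(\kappa_n),\qquad\langle\M\rangle_n=2\lambda I_n+O_P(\kappa_n),\qquad\lambda H_n=I_n+O_P(\kappa_n).
\end{align}
Now apply (\ref{eq:gordin}) to $\xi_k=w_k\varepsilon_k$. By (\ref{eq:EY}) and Lemma \ref{lem:bounds}(a),
\begin{align*}
D_1=w_1\Big(Y_3-\lambda X_2-\frac{\lambda\nu}2\Big)+w_2\Big(\lambda X_3-Y_3-\frac{\lambda\nu}2\Big)=\frac{X_3-X_2}{x_0}+\Ox(x^{-1}).
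\end{align*}
The increment $L(X_3)-L(X_2)$ equals $X_3-X_2$ times a number between $1/x_2$ and $1/x_3$. By (\ref{eq:dynkin}), $\M_3-\M_2$ therefore has the same expansion as $D_1$. The martingale differences $D_k-(\M_{k+2}-\M_{k+1})$ thus have second moment at most $C\E_i[x_{k-1}^{-2}]$. The boundary terms $R_1$, $R_{n+1}$, $\M_2$ and $\M_{n+2}-\M_n$ are bounded in $L^2$, hence
\begin{align}\label{eq:cmp2}
M_n=\M_n+O_P(\sqrt{\kappa_n}).
\end{align}

We need two more facts. First, $\langle\M\rangle_\infty=\infty$ almost surely. Indeed, where it is finite, $I_t$, $\ell_t$ and $\M_t$ converge, so $X$ is bounded by (\ref{eq:dynkin}), which contradicts $I_\infty<\infty$. The continuous and strictly increasing function $\langle\M\rangle$ thus has an inverse $u\mapsto t(u)$ on $[0,\infty)$. The martingale $W^v_u=v^{-1/2}\M_{t(vu)}$ has predictable quadratic variation $u$ and jumps bounded by $v^{-1/2}$. By \cite[Theorem 7.1.4]{EK}, these properties imply that $W^v$ converges in law to $W$ as $v\to\infty$. Second, Lemma \ref{lem:bounds}(b) and Doob's inequality for the submartingale $X$ give
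\begin{align}\label{eq:log}
L(X_n)=\ln n+O_P(1),\qquad\max_{t\leq n}L(X_t)=\ln n+O_P(1).
\end{align}

\textit{Step 4. The case $r>1$.}
Equations (\ref{eq:dynkin}), (\ref{eq:cmp1}) and (\ref{eq:log}) give
\begin{align*}
\ln n=\M_n+\frac{\nu-\lambda}{2\lambda}\langle\M\rangle_n+O_P(1).
\end{align*}
By the strong law for martingales, $\M_n=o(\langle\M\rangle_n)$. Hence $\langle\M\rangle_n/\ln n\to2\lambda/(\nu-\lambda)$ and $\lambda H_n/\ln n\to1/(\nu-\lambda)$ in probability. Evaluating $W^{\ln n}$ at time $\langle\M\rangle_n/\ln n$ and using (\ref{eq:cmp2}), we obtain $M_n/\sqrt{\ln n}\law\mathcal N(0,2\lambda/(\nu-\lambda))$. This gives the first limit in (\ref{eq:nu}).

\textit{Step 5. The case $r=1$.}
For an observed population, this boundary case is treated in \cite{Lu2}. Here (\ref{eq:dynkin}) becomes $L(X_t)=L(X_0)+\M_t+\ell_t\geq0$, where $\ell$ is continuous, nondecreasing, and increases only when $L(X_t)=0$. By Skorokhod's reflection lemma, $\ell_t=\sup_{s\leq t}(-L(X_0)-\M_s)^+$.

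Take $v=\ln^2n$ and $\bar W^v_u=L(X_{t(vu)})/\ln n$. By continuity of the reflection map, $(W^v,\bar W^v)$ converges in law to $(W,\bar W)$, where $\bar W_u=W_u-\min_{s\leq u}W_s$. Fix $0<\epsilon<1$. By (\ref{eq:log}), with probability tending to one, $\langle\M\rangle_n/v$ lies between the first passage times of $\bar W^v$ above $1-\epsilon$ and above $1+\epsilon$. Almost surely, $\bar W$ exceeds a given level immediately after reaching it. These passage times therefore converge jointly with $W^v$ to those of $\bar W$, and the latter tend to $\tau$ as $\epsilon\to0$. Thus $(W^v,\langle\M\rangle_n/v)\law(W,\tau)$. With (\ref{eq:cmp1}) and (\ref{eq:cmp2}), we obtain
\begin{align*}
\Big(\frac{M_n}{\ln n},\frac{\lambda H_n}{\ln^2n}\Big)\law\Big(W_\tau,\frac{\tau}{2\lambda}\Big),
\end{align*}
which gives the second limit in (\ref{eq:nu}).

\textit{Step 6. The case $r<1$.}
We use (\ref{eq:gordin}) with $\xi_k=w_k\varepsilon_k$ again. The event $V_k=(0,0,0)$, written $V_k=0$, means that $X$ vanishes on $[k-1,k+1]$. Starting from this state, the chain $V$ is there again after $k\geq2$ steps with probability
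\begin{align*}
u_k=e^{-2\nu}q(k-2)^r\sim e^{-2\nu}(\lambda k)^{-r}.
\end{align*}
The state is therefore recurrent. Since $(X_k)$ is irreducible, it is reached almost surely under $\PP_i$. Let $T_0<T_1<\cdots$ be the times of the visits. The cycles between visits are i.i.d., and the renewal equation gives, for some constant $C_0>0$,
\begin{align}\label{eq:stable}
1-\E[e^{-s(T_1-T_0)}]=\Big(\sum_{k\geq0}u_ke^{-sk}\Big)^{-1}\sim C_0s^{1-r}\qquad\text{as }s\downarrow0.
\end{align}
One has $w_1+D_1^2=\Ox(x^{-1})$. Using (\ref{eq:rates}) and keeping only the cycles that start by time $n$, we get
\begin{align*}
Cn^{1-r}\geq\E_i\sum_{k\leq2n}(w_k+D_k^2)\geq\Big(\sum_{k\leq n}\PP_i(V_k=0)\Big)\ \E\sum_{T_0\leq k<\min(T_1,T_0+n)}(w_k+D_k^2).
\end{align*}
The first factor on the right is at least $n^{1-r}/C$ for large $n$. Hence
\begin{align*}
s_1^2=\E\sum_{T_0\leq k<T_1}D_k^2\qquad\text{and}\qquad s_2=\E\sum_{T_0\leq k<T_1}w_k
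\end{align*}
are finite. They are positive, since $w_k>0$ and $D_k=-\beta$ when $V_k=V_{k+1}=0$. By optional stopping, the cycle sums $\Xi_l=\sum_{T_{l-1}\leq k<T_l}D_k$ are centered with variance $s_1^2$. By Doob's inequality, the largest absolute partial sum within a cycle is square integrable.

Consider the random walk
\begin{align*}
\Big(v^{-1/2}\sum_{l\leq vt}\Xi_l,\ \ v^{-1/(1-r)}(T_{\lfloor vt\rfloor}-T_0)\Big)_{t\geq0}.
\end{align*}
At $t=1$ and as $v\to\infty$, its first coordinate has a Gaussian limit, and its second has a positive stable limit by (\ref{eq:stable}). Along any subsequence on which the pair converges at $t=1$, the walk converges to a L\'evy process, by Skorokhod's theorem \cite[Theorem 16.14]{Kal}. The coordinates of this process are a Brownian motion $s_1W$ and a stable subordinator $(\mathcal S_t)$ of index $1-r$. The latter is a pure jump process, so they are independent by the L\'evy--It\^o decomposition. This identifies the limit, and the whole family converges.

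Take $v=d_n^2=n^{1-r}$. The number of cycles completed by time $n$, divided by $v$, converges jointly with the walk to $\tau'=\inf\{t:\mathcal S_t>1\}$, because $(\mathcal S_t)$ is strictly increasing. The segment before $T_0$ is negligible. So is the last incomplete cycle, since the maximum of $O_P(v)$ i.i.d.\ variables is $o_P(v)$ if they are integrable and $o_P(\sqrt v)$ if they are square integrable. With the law of large numbers for the weights, we obtain
\begin{align*}
(M_n/d_n,\ H_n/d_n^2)\law(s_1W_{\tau'},\ s_2\tau').
\end{align*}
Finally $\tau'$ is independent of $W$ and, by scaling, has the law of $\mathcal S^{-(1-r)}/C_0$. This gives the third limit in (\ref{eq:nu}), with $s_\theta=s_1\sqrt{C_0}/(\lambda s_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\textit{Step 1. The case $\lambda<\mu$.}
Since $\PP_i\leq\PP_\pi/\pi_i$, the ergodic theorem holds under $\PP_i$ and all moments of $\Psi_k$ are bounded in $k$. The empirical moments converge almost surely to the stationary ones, so $\hat\eta_n\to\eta$ almost surely by Theorem \ref{th:inv}. Lemma \ref{lem:clt}, applied to $\xi_k=t^T\Psi_k$ for $t\in\mathbb R^3$, gives $n^{-1/2}\sum_{k\leq n}\Psi_k\law\mathcal N_3(0,\Gamma)$.

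The function $\Psi$ is a finite combination of fixed functions of $(y_1,y_2,y_3)$ with coefficients smooth in $\eta$. Taylor's formula thus gives $0=n^{-1}\sum_{k\leq n}\Psi_k+(J+o(1))(\hat\eta_n-\eta)$. The matrix $J$ is block triangular, and its determinant is, up to sign, the product of the two denominators in (\ref{eq:inv}). It is therefore invertible, and the delta method gives the limit in (i).

It remains to check that $\Gamma$ is positive definite. The computation in Lemma \ref{lem:clt} gives $t^T\Gamma t=\E_\pi[D_1^2]$. If this vanishes, then $\xi_1+\xi_2+\xi_3=R_1-R_4$ almost surely. The event $\{V_1=V_4=0,\ Y_3=y\}$ has positive probability for each $y\in\N$, so
\begin{align*}
t^T\big(\Psi(0,0,y;\eta)+\Psi(0,y,0;\eta)+\Psi(y,0,0;\eta)\big)=0\qquad\text{for all }y\in\N.
\end{align*}
The coordinates of this vector are $(1-m)y-3\beta$, then $(1-m)y-2\beta-\beta/(1+y)$, then $(1+m^2)y^2+O(y)$. They are linearly independent functions of $y$, so $t=0$.

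\textit{Step 2. The estimators of $m$ and $\beta$ when $\lambda\geq\mu$.}
Set $\delta_m=\hat m_n-m$, $\delta_\beta=\hat\beta_n-\beta$ and $K_n=\sum_{k\leq n}w_kY_{k+1}$. The first two estimating equations are
\begin{align*}
\delta_mS_n+\delta_\beta n=U_n,\qquad\delta_mK_n+\delta_\beta H_n=M_n.
\end{align*}
By Lemma \ref{lem:bounds}, $w_1Y_2=m+\Ox(x^{-1/2})$ and $\E_i[x_k^{-1/2}]\to0$, so $K_n/n\to m$ in probability. Since $n=o(b_nd_n)$, Lemma \ref{lem:sums} shows that the determinant of the system is $S_nH_n(1+o_P(1))$, and that
\begin{align}\label{eq:delta}
\delta_m=\frac{U_n}{S_n}+o_P(b_n^{-1})=O_P(b_n^{-1}),\qquad\delta_\beta=\frac{M_n}{H_n}+o_P(d_n^{-1})=O_P(d_n^{-1}).
\end{align}

\textit{Step 3. The estimator of $c$ when $\lambda\geq\mu$.}
By Lemma \ref{lem:bounds}(a), for $k=1,2$,
\begin{align*}
\zeta_k=G_k^2-m\gamma_0+\Ox(x^{-1/2}),\qquad\text{where }G_k=\frac{\varepsilon_k}{(\mu hm^{k-1}x_0)^{1/2}}=\Ox(1).
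\end{align*}
Under $\PP_j$, let $j\to\infty$ and apply the central limit theorem to the $j$ initial families. By Lemma \ref{lem:mom}, $(G_1,G_2)$ converges to a centered Gaussian vector with variances $m\gamma_0$ and covariance $\sqrt m\,\gamma_1$. Its moments converge too, since they are all bounded. Hence $\psi(j)=\E_j[\zeta_1^2+2\zeta_1\zeta_2]$ is bounded and tends to
\begin{align*}
s^2=2m^2\gamma_0^2+4m\gamma_1^2.
\end{align*}
As $X_k\to\infty$ in probability, Lemma \ref{lem:clt} gives $n^{-1/2}\sum_{k\leq n}\zeta_k\law\mathcal N(0,s^2)$.

Let $e_k=\delta_mY_{k+1}+\delta_\beta$. By smoothness of $A$ and $B$, the third estimating equation reads
\begin{align*}
(\hat c_n-c)\big(A(\hat m_n)K_n+B(\hat m_n)\hat\beta_nH_n\big)&=\sum_{k\leq n}\zeta_k-2\sum_{k\leq n}w_k\varepsilon_ke_k+\sum_{k\leq n}w_ke_k^2\\
&\quad+O_P\big(|\delta_m|K_n+(|\delta_m|+|\delta_\beta|)H_n\big).
\end{align*}
Since $w_1Y_2\varepsilon_1=m\varepsilon_1+\Ox(1)$, $w_1Y_2^2=\Ox(x)$ and $n=O(b_n)$, one has
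\begin{align}\label{eq:aux}
\sum_{k\leq n}w_kY_{k+1}\varepsilon_k=O_P(b_n),\qquad\sum_{k\leq n}w_kY_{k+1}^2=O_P(b_n^2).
\end{align}
Together with (\ref{eq:delta}) and Lemma \ref{lem:sums}, this shows that $\sum w_k\varepsilon_ke_k$ and $\sum w_ke_k^2$ are $O_P(1)$. The last remainder is $O_P(d_n)=o_P(\sqrt n)$. The factor of $\hat c_n-c$ is $n(Am+o_P(1))$. Therefore
\begin{align*}
\sqrt n(\hat c_n-c)\law\mathcal N\big(0,s^2/(Am)^2\big),
\end{align*}
and all the formulas defining $\hat\theta_n$ apply with probability tending to one.

\textit{Step 4. Conclusion.}
In (\ref{eq:g}), $\lambda$ and $\mu$ depend only on $(m,c)$, and both have derivative $1/(\lambda+\mu)$ in $c$. As $\delta_m=o_P(n^{-1/2})$, this proves (ii). Next, $\hat a_n-a=\delta_m/m+O_P(b_n^{-2})$, and $\hat\nu_n-\nu=\delta_\beta/\lambda+O_P(n^{-1/2})$ when $\lambda=\mu$. Statements (iii) and (iv) follow from (\ref{eq:delta}) and Lemma \ref{lem:sums}.
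\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\label{pf:cor}

\begin{proof}
If $\lambda<\mu$, then $n\hat\Sigma\to\Sigma$ by the ergodic theorem, and the claim follows from Theorem \ref{th:main}(i).

Assume $\lambda\geq\mu$ and set $\Lambda=\diag(b_n,d_n,\sqrt n)$. The first two rows of $-\hat J$ are $(S_n,n,0)$ and $(K_n,H_n,0)$. By (\ref{eq:delta}) and (\ref{eq:aux}), the third is $(O_P(b_n),O_P(d_n^2),nAm+o_P(n))$. Hence
\begin{align*}
-\Lambda^{-1}\hat J\Lambda^{-1}=\diag(S_n/b_n^2,\ H_n/d_n^2,\ Am)+o_P(1).
\end{align*}
The first two coordinates of $\hat\Psi_k$ are $\varepsilon_k-e_k$ and $w_k(\varepsilon_k-e_k)$. Their sums of squares are $O_P(b_n^2)$ and $O_P(d_n^2)$. This follows from (\ref{eq:rates}), from $\sum e_k^2\leq2\delta_m^2S_n^2+2n\delta_\beta^2$, and from $\sum w_ke_k^2=O_P(1)$. The third coordinate differs from $\zeta_k$ by
\begin{align*}
-2w_k\varepsilon_ke_k+w_ke_k^2+o_P(1)\,w_kY_{k+1}+O_P(1)\,w_k,
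\end{align*}
where the last two coefficients do not depend on $k$. The variables $w_k\varepsilon_k^2$ and $w_kY_{k+1}$ are bounded in $L^2$, so $\max_{k\leq n}w_k\varepsilon_k^2=O_P(\sqrt n)$ and $\sum(w_kY_{k+1})^2=O_P(n)$. The sum of the squares of these differences is thus $o_P(n)$.

By the Cauchy--Schwarz inequality and Lemma \ref{lem:clt}, $\Lambda^{-1}\hat\Gamma\Lambda^{-1}$ is $O_P(1)$ and its last diagonal entry tends to $s^2$. Consequently $\Lambda\hat J^{-1}\hat\Gamma\hat J^{-T}\Lambda$ is $O_P(1)$ and its last diagonal entry tends to $s^2/(Am)^2$. The first two rows of $\sqrt n\,Dg(\hat\eta_n)\Lambda^{-1}$ tend to $(0,0,1/(\lambda+\mu))$. Hence $n\hat\Sigma_{11}$ and $n\hat\Sigma_{22}$ tend to $\sigma^2>0$ in probability, and Theorem \ref{th:main}(ii) concludes.
\end{proof}

\subsection{Proof of Theorem \ref{th:low}}
\label{pf:low}

For the bound on $\lambda$ and $\mu$, we vary $c$ while keeping $m$ and $\beta$ fixed. Write $\theta(c')=(\lambda',\mu',\nu')=g(m,\beta,c')$, so that
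\begin{align*}
\lambda'-\mu'=a,\qquad\lambda'\mu'=c',\qquad\mu'\nu'=\mu\nu.
\end{align*}
The idea is to generate the counts from another hidden population, in which $c'$ affects variances but not means. Revealing that population at integer times then gives a bounded amount of information per period.

The \emph{auxiliary process} has immigration rate $2\nu$. Each individual gives birth at rate $2c'/\mu$, has a recorded death at rate $\mu/2$, and has an unrecorded death at rate $2c'/\mu-\mu/2-a$. The last rate equals $\lambda+\mu/2$ at $c'=c$. We fix $\delta>0$ such that all these rates are positive and $\mu'>\mu/2$ for $c'$ in $\mathcal I=[c-2\delta,c+2\delta]$. Let $\mathbb Q^{c'}_i$ be the law of the periodic counts of recorded deaths, starting from $i$ individuals.

The next lemma is a version of a known invariance of birth and death processes under incomplete sampling, see \cite{Sta}.

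\begin{lemma}\label{lem:equiv}
For $c'\in\mathcal I$, the measure $\mathbb Q_i^{c'}$ is the law of $(Y_k)_{k\geq1}$ for the LBDI process with parameter $\theta(c')$, when $X_0$ is binomial with parameters $i$ and $\mu/(2\mu')$.
\end{lemma}

\begin{proof}
Consider a general process with birth rate $\lambda_0$, recorded death rate $\mu_0$, unrecorded death rate $\mu_1\geq0$ and immigration rate $\nu_0$. Fix $s_1,\ldots,s_N\in[0,1]$. Let $1-\mu_0v(t)$ be the expectation of $\prod_{k\leq N}s_k^{Y_k}$, where only the recorded deaths in the family of one individual, followed from time $t$ on, are counted. The backward Kolmogorov equation gives
\begin{align*}
-v'(t)=1-s_{\lceil t\rceil}+(\lambda_0-\mu_0-\mu_1)v(t)-\lambda_0\mu_0v(t)^2,\qquad v(N)=0.
\end{align*}
Starting from $j$ individuals, the generating function of the first $N$ counts is
\begin{align*}
(1-\mu_0v(0))^j\exp\Big(-\nu_0\mu_0\int_0^Nv(t)dt\Big).
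\end{align*}
For both processes in the statement, $\lambda_0-\mu_0-\mu_1=a$, $\lambda_0\mu_0=c'$ and $\nu_0\mu_0=\mu\nu$. They thus share the function $v$ and the exponential factor. The binomial average of $(1-\mu'v(0))^j$ is $(1-\mu v(0)/2)^i$, as required.
\end{proof}

For $z\in\N^2$, let $p_j(z;c')>0$ be the probability that, in the auxiliary process started from $j$, the population size and the number of recorded deaths at time $1$ form the pair $z$.

\begin{lemma}\label{lem:hell}
There is a constant $C_1$ such that, for all $j\in\N$ and $|c'-c|\leq\delta$,
\begin{align*}
\sum_z\Big(\sqrt{p_j(z;c')}-\sqrt{p_j(z;c)}\Big)^2\leq C_1(c'-c)^2.
\end{align*}
\end{lemma}

\begin{proof}
In this proof, constants are uniform in $j\in\N$, $c'\in\mathcal I$ and $\omega\in[-\pi,\pi]^2$.

\textit{Step 1. Characteristic functions.}
The characteristic function of $p_j(\cdot;c')$ is $\chi_1^j\chi_0$, where $\chi_1$ corresponds to one family and $\chi_0$ to the immigrants. Both are smooth in $(c',\omega)$. Indeed, $\chi_1$ is the value at time $1$ of the solution of the backward equation, an ordinary differential equation whose coefficients and initial value are smooth in $(c',\omega)$, and $\chi_0$ is the exponential of $2\nu$ times the time integral of this solution minus one.

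The mean vector of one family is $\bar z=(m,\mu h/2)$, which does not depend on $c'$. Set $\chi=e^{-\mathrm i\omega\cdot\bar z}\chi_1$. For every $c'$, the function $\chi-1$ and its gradient in $\omega$ vanish at $\omega=0$. Hence
\begin{align}\label{eq:chi}
|\partial_{c'}^l\partial_\omega^\alpha\chi|\leq C|\omega|^{2-|\alpha|}\qquad\text{for }l\leq3,\ |\alpha|\leq2,\ l+|\alpha|\geq1.
\end{align}
The law of one family gives mass bounded away from zero to $(0,0)$, $(1,0)$ and $(0,1)$. Thus $1-|\chi|^2\geq(2-\cos\omega_1-\cos\omega_2)/C$, and $|\chi|\leq e^{-2\kappa|\omega|^2}$ for some $\kappa>0$.

Let $x=1+j$, $l\leq3$ and $|\alpha|\leq2$. By Leibniz's rule, $\partial_{c'}^l\partial_\omega^\alpha(\chi^j\chi_0)$ is a sum of a bounded number of terms. Each is the product of a derivative of $\chi_0$, of $\chi^{j-k}$ for some $k\leq\min(j,5)$, of a coefficient at most $Cx^k$, and of $k$ derivatives of $\chi$ as in (\ref{eq:chi}). A derivative of order $e$ in $\omega$, multiplied by $x$, is at most $Cx^{e/2}(\sqrt x|\omega|)^{2-e}$. Absorbing the powers of $\sqrt x|\omega|$ in the exponential, we get
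\begin{align}\label{eq:fourier}
|\partial_{c'}^l\partial_\omega^\alpha(\chi^j\chi_0)|\leq Cx^{|\alpha|/2}e^{-\kappa x|\omega|^2}.
\end{align}

\textit{Step 2. Summable derivatives.}
The periodic function $e^{\mathrm ij\omega\cdot\bar z}\partial_{c'}^l\partial_\omega^\alpha(\chi^j\chi_0)$ has Fourier coefficients $(\mathrm i(z-j\bar z))^\alpha\,\partial_{c'}^lp_j(z;c')$. Parseval's identity and (\ref{eq:fourier}) give
\begin{align*}
\sum_z\Big(1+\frac{|z-j\bar z|^2}x\Big)^2\big(\partial_{c'}^lp_j(z;c')\big)^2\leq\frac Cx.
\end{align*}
Since $\sum_z(1+|z-j\bar z|^2/x)^{-2}\leq Cx$, the Cauchy--Schwarz inequality yields $\sum_z|\partial_{c'}^lp_j(z;c')|\leq C$ for $l\leq3$. A smooth function $u$ satisfies $\sup_{\mathcal I}|u|\leq(4\delta)^{-1}\int_{\mathcal I}|u|+\int_{\mathcal I}|u'|$. The numbers
\begin{align*}
Q_z=\delta^{-2}\sup_{\mathcal I}p_j(z;\cdot)+\sup_{\mathcal I}|\partial_{c'}^2p_j(z;\cdot)|
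\end{align*}
therefore satisfy $\sum_zQ_z\leq C$.

\textit{Step 3. Square roots.}
We use Glaeser's argument \cite{Gla}. Write $p=p_j(z;\cdot)$, and let $|c'-c|\leq\delta$. For $0<t\leq\delta$, Taylor's formula and the positivity of $p(c'\pm t)$ give $t|p'(c')|\leq p(c')+t^2Q_z/2$. The choice $t=\sqrt{p(c')/Q_z}\leq\delta$ yields $|(\sqrt p)'(c')|\leq\sqrt{Q_z}$. Integrating from $c$ to $c'$, squaring and summing over $z$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Say that $(\theta_n)$ is \emph{separated} from $\theta$ if, along some subsequence, there are events $\mathcal A_n$ depending on $Y_1,\ldots,Y_{n+2}$ with $\PP_i^\theta(\mathcal A_n)\to0$ and $\PP_i^{\theta_n}(\mathcal A_n)\to1$. It suffices to find a sequence $\theta_n=\theta+O(1/\rho_n)$ that is not separated from $\theta$ and satisfies $\rho_n|\phi(\theta_n)-\phi(\theta)|\geq2\epsilon$ for large $n$. Indeed, if an estimator violated the conclusion, the events $\{\rho_n|\hat\phi_n-\phi(\theta)|\geq\epsilon\}$ would separate it.

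\textit{Step 1. The bounds for $\lambda-\mu$ and $\nu$.}
Take $\theta_n=(\lambda+1/b_n,\mu,\nu)$ in the first case and $\theta_n=(\lambda,\mu,\nu+1/d_n)$ in the second. Only the upward jump rate changes, say from $\alpha(j)$ to $\alpha_n(j)$. The Kullback--Leibler divergence of $\PP^\theta_i$ from $\PP_i^{\theta_n}$ on $\F_{n+2}$ is
\begin{align*}
\E_i^\theta\int_0^{n+2}\Big(\alpha\ln\frac{\alpha}{\alpha_n}-\alpha+\alpha_n\Big)(X_t)\,dt\leq\E_i^\theta\int_0^{n+2}\frac{(\alpha-\alpha_n)^2}{\alpha_n}(X_t)\,dt.
\end{align*}
The last integrand is at most $Cx_t/b_n^2$ in the first case and $C/(x_td_n^2)$ in the second. By (\ref{eq:rates}), the divergence is bounded. It is also at least $-\PP_i^\theta(\mathcal A_n^c)\ln\PP_i^{\theta_n}(\mathcal A_n^c)-\ln2$, which rules out separation.

\textit{Step 2. Changing the initial state.}
We claim that, for every $j$, the law of $(Y_k)_{k\geq1}$ under $\PP_j^\theta$ is absolutely continuous with respect to its law under $\PP_i^\theta$. There are infinitely many immigrants, so $\PP_j^\theta$-almost surely $X_k+Y_1+\cdots+Y_k\geq i$ for some $k\geq1$. Every value of $(Y_1,\ldots,Y_k,X_k)$ satisfying this inequality has positive probability under $\PP_i^\theta$, as one sees by letting all upward jumps occur first. Given such a value, the later counts have the same law under both measures. There are countably many values, and the claim follows.

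\textit{Step 3. The bounds for $\lambda$ and $\mu$.}
Let $c_n=c+t/\sqrt n$ with $t>0$, and $\theta_n=\theta(c_n)$. For $\phi=\lambda$ or $\phi=\mu$, one has $\sqrt n(\phi(\theta_n)-\phi(\theta))\to t/(\lambda+\mu)$.

In the auxiliary process, the population sizes at integer times and the recorded counts form a Markov chain. By Lemma \ref{lem:hell}, for large $n$, the Hellinger affinity between its transitions under $c$ and under $c_n$ is at least $1-C_1t^2/(2n)$ from every state. The affinity over $n+2$ steps is then at least $1-C_1t^2$. The squared total variation distance is at most twice one minus the affinity. We may therefore fix $t$ so small that, for large $n$ and every event $\mathcal A_n$ depending on the first $n+2$ counts,
\begin{align*}
|\mathbb Q_i^{c_n}(\mathcal A_n)-\mathbb Q_i^c(\mathcal A_n)|\leq2^{-i-1}.
\end{align*}
Suppose that $\PP_i^\theta(\mathcal A_n)\to0$ along a subsequence. By Step 2, $\PP_j^\theta(\mathcal A_n)\to0$ for every $j\leq i$, so $\mathbb Q_i^c(\mathcal A_n)\to0$ by Lemma \ref{lem:equiv}. Keeping only the term $X_0=i$ in the same lemma gives
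\begin{align*}
\mathbb Q_i^{c_n}(\mathcal A_n)\geq(2^{-i}+o(1))\,\PP_i^{\theta_n}(\mathcal A_n).
\end{align*}
Hence $\limsup\PP_i^{\theta_n}(\mathcal A_n)\leq1/2$ along this subsequence, and $(\theta_n)$ is not separated from $\theta$.
\end{proof}

\section{Conclusion}
\label{sec:ccl}

One closed-form estimator, computed in a single pass through the counts of isolated individuals, attains the optimal rate for each of $\lambda$, $\mu$, $\nu$ and $\lambda-\mu$ in every regime of the hidden LBDI process. It comes with asymptotic confidence intervals for $\lambda$ and $\mu$ that do not require the epidemic to be stable.

Our limit theorems hold at each fixed parameter value, and uniformity near the critical boundary remains to be studied. We have proved that the rates are optimal, but we do not claim that the asymptotic variances are minimal. The finite-sample behavior of the estimator has not been examined here. It would also be natural to look for analogues of Lemma \ref{lem:mom}, with one more lag, in the exposed-infected model of \cite{BSM2}.

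\appendix

\section{Closed forms of the coefficients}
\label{app}

For $m\neq1$, with $a=\ln m$ and $h=(m-1)/a$, direct integration gives
\begin{gather*}
A=\frac{4m\big((m+1)h-2m\big)}{ha^2},\qquad A_1=\frac{2m^2(m+1-2h)}{ha^2},\\
B=\frac1{m-1}\Big(A-\frac{2\big(m^2+1-(m+1)h\big)}{a^2}\Big).
\end{gather*}
For $m=1$, one has $h=1$, $A=4/3$, $A_1=1/3$ and $B=2/3$.

\end{document}
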